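\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\NSC}{\mathsf{NSC}^3}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{\textbf{The exact computational complexity of\\ Box--Jenkins model estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-step least squares estimators for Box--Jenkins (BJ) models aim at the accuracy of the prediction error method (PEM) without solving its non-convex optimization problem. We determine how hard this goal is when no excitation is assumed. We consider stable single-input single-output models in which one number $N$ bounds the orders, the size of the data, and the gains of the plant and of the inverse noise model. Deciding the minimal PEM loss to within $1/N$ is complete, under polynomial-time reductions, for $\NSC$, the class of nondeterministic computations with polynomial time and $O(\log^3N)$ memory. The loss can be minimized to this accuracy in polynomial time if and only if $\NSC\subseteq\mathsf P$.

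The same class governs the statistical problem. Let Gaussian data come from a system in the model set, under a known stabilizing controller, with closed-loop gains at most $N$ and no reference signal. Polynomially many samples suffice to find a BJ model with excess prediction error variance at most $1/N$. A randomized polynomial-time estimator that does so exists if and only if $\NSC\subseteq\mathsf{BPP}$. This remains true for finding only the sign of the static gain, in experiments that determine it. These equivalences assume no conjecture. Their main ingredient is a way to store $\Theta(\log^3N)$ bits of rewritable memory in a frequency response.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Box--Jenkins models; Prediction error method; Closed-loop identification; Model reduction; Computational complexity.

\section{Introduction}

The BJ model describes a plant and its disturbance by two independently parametrized rational functions. The reference estimator for it is the PEM \cite{Ljung}, whose global minimizer has strong asymptotic and finite-sample guarantees \cite{Ljung,SZP}. It can succeed with very little excitation, and even with none if the controller is complex enough \cite{Gevers}. Its loss is non-convex, however, so these guarantees concern a point that local search may miss.

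A long line of work replaces the global minimization by linear regressions. It includes refined instrumental variables \cite{Young}, the Box--Jenkins Steiglitz--McBride method \cite{Zhu}, its model order reduction variant \cite{Everitt}, and weighted null-space fitting \cite{Galrinho}. The last three fit a high-order autoregressive model with exogenous input (ARX) and reduce it to a BJ model. Mu \cite{Mu} observed a loss of accuracy in this reduction under poor excitation. He proposed to decouple the plant from the noise model by two further regressions, followed by a Gauss--Newton step. The guarantees in \cite{Galrinho,Mu} are asymptotic, for fixed orders, and assume a reference spectrum bounded away from zero. This leaves a basic question. When excitation is absent, can any efficient procedure do what the global PEM does?

Global methods based on eigenvalue problems \cite{VDM} or moment relaxations \cite{AMYS} solve problems whose size grows rapidly with the order. On the negative side, \cite{TP} shows that some linear systems need exponentially many samples, which is a statistical obstruction. NP-hardness is known for decoding Reed--Solomon codes \cite{GV,GGG} and has been announced for scalar $H_\infty$ rational approximation \cite{Hinf}. Identification differs from exact optimization in that polynomially many noisy samples give only logarithmically many bits of precision.

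In this paper we classify BJ estimation at that precision, for stable models whose orders and gains are bounded by $N$.
\begin{enumerate}[(i)]
\item For arbitrary bounded data, deciding the minimal PEM loss to within $1/N$ is $\NSC$-complete (Theorem \ref{thm1}).
\item Correctly specified Gaussian data from an unexcited feedback loop are no easier. A polynomial-time estimator for such data, even one that returns only the sign of an identifiable static gain, exists exactly when $\NSC\subseteq\mathsf{BPP}$. It would then yield a randomized polynomial-time global PEM solver for all data (Theorem \ref{thm2}).
\end{enumerate}

Membership in $\NSC$ is the easier half. It combines the far-field expansions of the fast multipole method \cite{GR} with a search over nets of boundary states, as used for one-dimensional ground states in \cite{AAI}. Our main contribution is the converse, which simulates an arbitrary computation of this class by a feedback loop. It borrows the principle of the delay-line memories of early computers, and it uses the plant denominator as an error locator in the sense of Welch and Berlekamp \cite{WB}.

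Section \ref{sec2} defines the problems. Section \ref{sec3} states three auxiliary constructions. Section \ref{sec4} builds the feedback loop and gives the main theorems, and Section \ref{sec5} concludes. All proofs are in the appendices.

\textbf{Notation.} We write $z=q^{-1}$ for the delay operator and $\ii=\sqrt{-1}$. A polynomial is \emph{stable} if it has no zero in $|z|\le1$. The norm $\|\cdot\|_\infty$ is the maximum modulus on the unit circle, and $\|\cdot\|_1,\|\cdot\|_2$ are norms of Taylor coefficients. We often use Bernstein's inequality $\|P'\|_\infty\le \deg(P)\|P\|_\infty$. Signals vanish for $t\le0$. Time and memory are counted in bits. Symbols introduced inside a proof are local to it.

\section{Problem formulation}\label{sec2}

The BJ model is
\begin{equation}\label{bj}
y(t)=G(z)u(t)+\frac{C(z)}{D(z)}e(t),\qquad G=\frac BF,
\end{equation}
where $B,C,D,F$ are real polynomials of degrees at most $p_b,p_c,p_d,p_f$, with $B(0)=0$ and $C(0)=D(0)=F(0)=1$. Their coefficients form the vector $\theta$.

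\subsection{Assumptions}

\begin{assum}[Model set]\label{a1}
An integer $N$ is given in unary, together with orders $p_b,p_c,p_d,p_f\le N$ and an integer $2\le\kappa\le N$. The model set $\Theta$ consists of all $\theta$ such that $C,D,F$ are stable, $\|B/F\|_\infty\le\kappa$ and $\|D/C\|_\infty\le\kappa$.
\end{assum}

No stability margin or coprimeness is required. We consider two kinds of data.

\begin{assum}[Arbitrary data]\label{a2}
The data are $u(t),y(t)$ for $1\le t\le n\le N$. They are multiples of $1/N$ of modulus at most $N$.
\end{assum}

\begin{assum}[Gaussian closed-loop data]\label{a3}
The data obey \eqref{bj} for some $\theta^o\in\Theta$, with independent standard Gaussian $e(t)$ and $u=-K(z)y$. The controller $K$ is known and stable. It is a ratio of polynomials of degree at most $N$ whose coefficients are multiples of $1/N$ of modulus at most $N$. The loop is internally stable, and the transfer functions in $y=Te$, $u=-Je$ satisfy $\|T\|_\infty,\|J\|_\infty\le N$.
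\end{assum}

Under Assumption \ref{a3}, an estimator reads as many consecutive samples as it likes, to any precision, and each bit read costs one unit of time.

\subsection{Prediction error methods}

The PEM loss and its infimum are
\[
\ell_n(\theta)=\frac1n\sum_{t=1}^n\varepsilon(t,\theta)^2,\qquad
\varepsilon(\cdot,\theta)=\frac DC(y-Gu),\qquad \ell^*=\inf_{\theta\in\Theta}\ell_n(\theta).
\]
Under Assumptions \ref{a1} and \ref{a2} we define two problems.
\begin{itemize}
\item \textsc{Min-PEM}: find a rational $\widehat\theta\in\Theta$ with $\ell_n(\widehat\theta)\le\ell^*+1/N$.
\item \textsc{Gap-PEM}: given a multiple $\gamma\in[0,N^2]$ of $1/N$, answer yes if $\ell^*\le\gamma$ and no if $\ell^*\ge\gamma+1/N$.
\end{itemize}
Under Assumption \ref{a3} we have $\varepsilon=R_\theta e$ with $R_\theta(0)=1$, and the excess prediction error variance is $\Delta(\theta)$, where
\begin{equation}\label{R}
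R_\theta=\frac DC(T+GJ),\qquad \Delta(\theta)=\|R_\theta-1\|_2^2 .
\end{equation}
Let $\Delta_n(\theta)\le\Delta(\theta)$ be the contribution of the coefficients of degree less than $n$. We say that the experiment \emph{determines the sign of the static gain} if, for some $o\in\{-1,1\}$, every $\theta\in\Theta$ with $\Delta(\theta)\le1/N$ satisfies $oG(1)\ge1/N$.

\subsection{The class $\NSC$}

A language is in $\NSC$ if a nondeterministic machine accepts it in time $N^{O(1)}$ with $O(\log^3N)$ bits of working memory, where $N$ is the length of its read-only input. A standard complete problem is satisfiability of formulas given with a path decomposition of width $O(\log^3N)$ \cite{Allender}. It is open whether $\NSC$ lies in deterministic polynomial time $\mathsf P$, or in bounded-error randomized polynomial time $\mathsf{BPP}$.

We call a gap problem \emph{$\NSC$-complete} if two conditions hold. Some language in $\NSC$ contains all its yes-instances and none of its no-instances. Every language in $\NSC$ has a deterministic polynomial-time map sending members to yes-instances and non-members to no-instances.

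\section{Three auxiliary constructions}\label{sec3}

\subsection{Sweeping a polynomial along the frequency axis}

Let $\cP(p,\eta)$ be the set of real polynomials $P=\prod_{i=1}^p(1-a_iz)$ with all $|a_i|\le1-\eta$. We take the branch of $\log P$ that vanishes at $0$. Put $\omega_j=\pi(j-\frac12)/M$ and $z_j=e^{\ii\omega_j}$ for $1\le j\le M$.

\begin{lem}\label{sweep}
Let $p,M,1/\eta,1/\delta$ be integers at most $2^L$. There is a nondeterministic procedure, with time $2^{O(L)}$ and memory $O(L^3)$, that prints numbers $b_1,\dots,b_M$ in this order, interleaved with rational polynomial factors, such that:
\begin{enumerate}[(i)]
\item on every accepting path, the product $P$ of the factors lies in $\cP(p,\eta)$, and $|b_j-\log P(z_j)|\le\delta$ for all $j$;
\item for every $P\in\cP(p,\eta)$, some accepting path has $|b_j-\log P(z_j)|\le\delta$ for all $j$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof.} See Appendix B.1.

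\medskip
The memory holds $O(L)$ Taylor coefficients of $O(L)$ bits at each of $O(L)$ frequency scales. The next lemma shows that all of this capacity can be used for computation.

\subsection{Storing memory in a Hilbert transform}

A \emph{program} is a fixed list of steps acting on a memory of bits that are initially zero. A step is a gate or a port.
\begin{itemize}
\item A \emph{gate} overwrites a bit by a Boolean function of at most two bits, or overwrites a bit by a nondeterministic guess, or aborts if a given bit is zero.
\item The $t$-th \emph{port} names two memory fields. Their current contents, read as signed integers, are the \emph{emission} $x_t$ and the \emph{reading} $v_t$.
\end{itemize}
The \emph{output} is the final value of a designated bit, read as $\pm1$. A \emph{$\tau$-run} is an execution that does not abort and satisfies
\begin{equation}\label{run}
|v_t-(\cH x)_t|\le\tau\ \text{ at every port},\qquad (\cH x)_t=\sum_{s\ne t}\frac{x_s}{t-s}.
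\end{equation}
For a program without ports, a \emph{run} is any execution that does not abort.

\begin{lem}\label{compress}
There is a constant $c_0>0$ such that the following holds for every large power of four $w$. Take a program without ports that has at most $c_0w^3$ bits of memory and at most $2^w$ gates. In time $2^{O(w)}$ one can construct a program with $O(w)$ bits of memory and an integer $\tau\le2^w$ such that:
\begin{enumerate}[(i)]
\item every run of the first program gives a $\tau$-run of the second with the same output;
\item every $(\tau+1)$-run of the second gives a run of the first with the same output.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof.} See Appendix B.2.

\subsection{Fitting a trigonometric polynomial to lists}

For odd $m$ put $g=2m^2$ and $\sigma=m^{-20}$, and let $\zeta_1,\dots,\zeta_g$ be the roots of $z^g=-1$. A \emph{list instance} assigns to each $\zeta_i$ a set $S_i$ of points of $\sigma(\mathbb Z+\ii\mathbb Z)$ in the closed unit disc, with conjugate sets at conjugate roots. Let $\cT_m$ be the set of sums $\sum_{|j|<m}c_jz^j$ with real $c_j$. The \emph{misfit} of $f\in\cT_m$ is $\max_i\operatorname{dist}(f(\zeta_i),S_i)$.

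\begin{lem}\label{lists}
From a program and tolerance $\tau$ produced by Lemma \ref{compress}, one can construct in time $2^{O(w)}$ a list instance with $2^w\le m\le 2^{O(w)}$ such that:
\begin{enumerate}[(i)]
\item if there is a $\tau$-run, some $f\in\cT_m$ with $\|f\|_\infty\le1$ has misfit at most $\sigma$;
\item if $f\in\cT_m$ has misfit at most $m^{-13}$, there is a $(\tau+1)$-run whose output $o$ satisfies $of(1)\ge1/m$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof.} See Appendix B.3.

\section{Complexity of the PEM and of closed-loop identification}\label{sec4}

\subsection{Construction of the feedback loop}

Given a list instance with large $m$, we proceed as follows.
\begin{enumerate}[(i)]
\item Put $a=g-2m+1$, $\epsilon=8g\sigma$, $M=4m^{70}$, $k=M^2$ and $l=\lceil2\log_2M\rceil$. Define
\[
\Pi=1+z^a,\qquad A=1+(1-\epsilon)z^a,\qquad \Omega=1-z^M/2 .
\]
\item Call the zeros of $\Omega$ \emph{sites}. If $\operatorname{Im}\zeta_i>0$, let \emph{group} $i$ consist of the sites $2^{1/M}\zeta_ie^{2\pi\ii j/M}$ with $0\le j<9\sigma^{-2}$. Give the \emph{targets} $\frac18\Pi(\zeta_i)\zeta_i^{m-1}s$, for $s\in S_i$, to distinct sites of this group. Define the remaining groups and their targets by conjugation. Every site still without a target gets the target $10$.
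\item Interpolate the targets by a polynomial of degree less than $M$, which is real. Round its coefficients to multiples of $M^{-3}$, and multiply it by $(z^M/2)^l$. The result $V$ is within $1/M$ of the target at each site, and $\|V\|_\infty\le11/M\le\epsilon/4$.
\item Define
\[
T=A+z^kV,\qquad J=z^{k-1}\Omega,\qquad K=J/T.
\]
Take $p_b=(l+1)M$, $p_c=k+g-1$, $p_d=0$, $p_f=M-g$ and $\kappa=m^{18}$. Finally, put $n=k+(l+2)M$ and $N=2^lnM^{16}$.
\end{enumerate}
This takes time $m^{O(1)}$. Data $y=Te$, $u=-Je$ can be simulated without knowing any plant. We use \eqref{R} to define $R_\theta$ whether or not a true system exists.

\begin{prop}\label{loop}
For all large odd $m$, the construction has the following properties.
\begin{enumerate}[(i)]
\item If some $f\in\cT_m$ with $\|f\|_\infty\le1$ has misfit at most $\sigma$, then some $\theta^o\in\Theta$ satisfies Assumption \ref{a3} with these $K,T,J$.
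\item If $\theta\in\Theta$ and $\Delta_n(\theta)\le M^{-16}$, then some $f\in\cT_m$ has misfit at most $m^{-13}$ and satisfies $|G(1)-f(1)/2|\le m^{-13}$.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof.} See Appendix A.1.

\begin{rem}
The plant poles can cancel all but $g$ of the sites, which are zeros of the controller. The sites left over select one element of each list. Stability of $C$ forces the selected values to lie near a trigonometric polynomial of low degree. Because stability is an open condition, an approximate fit to the lists gives an exact fit to the law of the data.
\end{rem}

\subsection{Completeness and equivalence}

\begin{thm}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, \textsc{Gap-PEM} is $\NSC$-complete, and it remains so for $p_d=0$. \textsc{Min-PEM} is solvable in deterministic time $2^{O(\log^3N)}$. It is solvable in deterministic polynomial time if and only if $\NSC\subseteq\mathsf P$.
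\end{thm}
\noindent\textbf{Proof.} See Appendix A.2.

\begin{thm}\label{thm2}
Call a task tractable if a randomized algorithm performs it in time $N^{O(1)}$ with probability at least $2/3$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\NSC\subseteq\mathsf{BPP}$.
\item Under Assumptions \ref{a1} and \ref{a2}, \textsc{Min-PEM} is tractable.
\item Under Assumptions \ref{a1} and \ref{a3}, finding $\widehat\theta\in\Theta$ with $\Delta(\widehat\theta)\le1/N$ is tractable.
\item Under Assumptions \ref{a1} and \ref{a3}, finding the sign of the true static gain is tractable for experiments that determine it.
\end{enumerate}
Without a time limit, the tasks in (iii) and (iv) need only $N^{O(1)}$ samples.
\end{thm}
\noindent\textbf{Proof.} See Appendix A.3.

\begin{cor}\label{cor}
If a task in Theorem \ref{thm2}(ii)--(iv) can be performed in randomized time $2^{o(\log^3N)}$, then 3-SAT with $\nu$ variables can be decided in randomized time $2^{o(\nu)}$. On the other hand, \textsc{Gap-PEM} is not NP-hard unless every problem in NP has a quasi-polynomial-time algorithm.
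\end{cor}
\noindent\textbf{Proof.} See Appendix A.4.

\medskip
We draw three conclusions.
\begin{enumerate}[(i)]
\item Unless $\NSC\subseteq\mathsf{BPP}$, no polynomial-time combination of regressions, filters and Gauss--Newton steps matches the PEM on all unexcited loops. Task (iv) asks for a single bit, so returning a model of higher order does not help.
\item The results do not rest on the exponential time hypothesis (ETH) \cite{IP}. Corollary \ref{cor} makes the exponent $\log^3N$ optimal up to a constant under randomized ETH. A recent preprint \cite{noETH}, which we have not verified, announces a refutation of the counting version of ETH, and this would refute ETH too. Theorems \ref{thm1} and \ref{thm2} hold in either case.
\item There is no conflict with \cite{Galrinho,Mu}. Our hard instances have growing orders and no reference signal. Their constants are very large, so they say nothing about the cost of fitting small models.
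\end{enumerate}

\section{Conclusions}\label{sec5}

For stable BJ models with polynomially bounded orders and gains, global prediction error minimization to inverse-polynomial accuracy is equivalent to nondeterministic polynomial-time computation with $O(\log^3N)$ memory. Up to randomization, the same is true of identification from correctly specified Gaussian data in an unexcited loop. The difficulty of decoupling plant and noise model in that setting is therefore a property of the problem, whichever estimator is used. We have not classified output-error models on their own, multivariable models, or randomly drawn systems.

\section*{Appendix A: Proofs of main results}

\subsection*{A.1\quad Proof of Proposition \ref{loop}}

A site $\alpha$ of group $i$ is within $m^{-29}$ of $\zeta_i$. A polynomial $P$ of degree at most $g$ is bounded by $2\|P\|_\infty$ on $|z|\le2^{1/M}$. Applying this to $P'$ gives
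\begin{equation}\label{near}
|P(\alpha)-P(\zeta_i)|\le m^{-26}\|P\|_\infty .
\end{equation}
A \emph{transversal} is a choice of one site $\beta_i$ in each group. If $\deg P<g$, discrete Fourier inversion gives $\|P\|_\infty\le g\max_i|P(\zeta_i)|$. With \eqref{near}, every transversal satisfies
\begin{equation}\label{trans}
\|P\|_\infty\le2g\max_i|P(\beta_i)|\qquad(\deg P<g).
\end{equation}
Since $a$ is odd, $\zeta_i^a$ is again a root of $z^g=-1$. As $g$ is even, $|\Pi(\zeta_i)|\ge2/g$. On the unit circle, $|A|\ge\epsilon$ and $|\Pi|\le2|A|$. For $f\in\cT_m$ put $W_f=\frac18\Pi z^{m-1}f$, a polynomial of degree less than $g$.

\paragraph{Proof of (i).}
Choose a conjugation-symmetric transversal whose targets come from list elements within $\sigma$ of $f(\zeta_i)$. Then $|V(\beta_i)-W_f(\beta_i)|\le\sigma$. Let $W$ be the real polynomial of degree less than $g$ that equals $V$ at all $\beta_i$. By \eqref{trans}, $\|W-W_f\|_\infty\le\epsilon/4$. Hence $|W|\le|A|/2$ on the circle. Put
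\[
F_0=\prod_i(1-z/\beta_i),\qquad F=\frac{\Omega}{F_0},\qquad B=z\,\frac{W-V}{F_0},\qquad C=A+z^kW .
\]
These are real polynomials within the prescribed orders, and $F$ is stable. By Rouch\'e's theorem $C$ and $T$ are stable. Also $\|1/C\|_\infty\le2/\epsilon\le\kappa$, and $G=z(W-V)/\Omega$ satisfies $\|G\|_\infty\le4$. So the model lies in $\Theta$.

We have $T+JG=C$. The closed-loop polynomial $FT+BJ=FC$ is therefore stable, and $y=C(1+KG)^{-1}e=Te$ and $u=-Je$.

\paragraph{Proof of (ii), step 1: stability of $C$.}
Write $C=\widetilde A+z^kW$ with $\deg\widetilde A<k$ and $\deg W<g$. Comparing the first $k$ coefficients in
\begin{equation}\label{key}
T+JG-C=C(R_\theta-1)
\end{equation}
gives $\|A-\widetilde A\|_2\le M^{-8}\|C\|_\infty$. Hence $\|A-\widetilde A\|_\infty\le M^{-7}\|C\|_\infty$ and $\|C\|_\infty\le2(2+\|W\|_\infty)$.

Since $C$ is stable, the maximum principle gives $|z^{p_c}C(1/z)|\le|C(z)|$ in the unit disc. Put $W^*=z^{g-1}W(1/z)$. On $|z|=1-1/M$ we have $|z|^k\le e^{-M}$, so
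\[
|W^*|\le|A|+2M^{-7}\|C\|_\infty+e^{-M}(2+\|W\|_\infty).
\]
By Bernstein's inequality we may pass to the unit circle, where $|W^*|=|W|$, and obtain
\[
|W|\le|A|+\frac{2g}{M}(2+\|W\|_\infty).
\]
Thus $\|W\|_\infty\le3$ and $\|C\|_\infty\le6$, and $|W|\le2\epsilon$ at the zeros of $\Pi$. The remainder of $W$ on division by $\Pi$ interpolates these values. Therefore some $f\in\cT_m$ satisfies
\begin{equation}\label{Wf}
\|W-W_f\|_\infty\le2g\epsilon .
\end{equation}

\paragraph{Step 2: the order of $F$.}
After multiplication by $F$, the left side of \eqref{key} becomes $F(A-\widetilde A)+z^kP$, where
\[
P=F(V-W)+\Omega B/z,\qquad \deg P<(l+2)M.
\]
That left side has degree less than $n$, so its $2$-norm is at most $6M^{-8}\|F\|_\infty$. Hence $\|P\|_2\le12M^{-8}\|F\|_\infty$. At every site $\alpha$,
\[
|F(\alpha)|\,|V(\alpha)-W(\alpha)|=|P(\alpha)|\le 2^{l+2}\sqrt{(l+2)M}\,\|P\|_2\le M^{-5}\|F\|_\infty .
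\]
Call $\alpha$ \emph{matched} if $|V(\alpha)-W(\alpha)|\le1/M$. At unmatched sites, $|F(\alpha)|\le M^{-4}\|F\|_\infty$. A site with target $10$ is unmatched, because $|W(\alpha)|\le6$. Other targets within a group differ by at least $\sigma/(4g)$. By \eqref{near}, each group has at most one matched site. Fix a transversal that contains all matched sites.

Let $q_i$ be its Lagrange polynomials. By \eqref{trans}, $\|q_i\|_\infty\le2g$. Since $q_i(0)=g^{-1}\sum_jq_i(\zeta_j)$, \eqref{near} gives $|q_i(0)|\ge1/(2g)$. The polynomial $Fq_i$ has degree less than $M$, so its average over all sites is $q_i(0)$. Consequently
\[
|F(\beta_i)/M-q_i(0)|\le4gM^{-4}\|F\|_\infty .
\]
Together with $\|F\|_\infty\le M\max_\alpha|F(\alpha)|$, this gives first $\|F\|_\infty\le4gM^2$ and then $|F(\beta_i)|\ge1$. Unmatched sites have $|F(\alpha)|\le4gM^{-2}<1$, so every $\beta_i$ is matched.

By \eqref{near} and \eqref{Wf}, $W_f(\zeta_i)$ is within $3g\epsilon$ of the target of $\beta_i$. The misfit of $f$ is therefore at most $12g^2\epsilon\le m^{-13}$.

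\paragraph{Step 3: the static gain.}
Let $F_0=\prod_i(1-z/\beta_i)$. Applying \eqref{trans} to $(F_0-1-z^g)/z$ shows $\|F_0\|_\infty\le3$. The polynomial $(FF_0-\Omega)/z$ has degree less than $M$ and modulus at most $24gM^{-2}$ at every site. So $\|FF_0-\Omega\|_\infty\le1/4$, and $|F(1)|\ge1/12$. From the definition of $P$,
\[
G(1)=2\big(W(1)-V(1)\big)+2P(1)/F(1)=f(1)/2+O(g\epsilon).
\]
Since $g\epsilon=32m^{-16}$, this proves (ii). \qed

\subsection*{A.2\quad Proof of Theorem \ref{thm1}}

\paragraph{Hardness.}
Fix an $\NSC$ machine and an input $x$. Write the input into the gates and update the machine's configuration once per time step. This gives a program without ports, with $O(\log^3|x|)$ memory and $|x|^{O(1)}$ gates, that has a run exactly when $x$ is accepted. Apply Lemmas \ref{compress} and \ref{lists} with $w=\Theta(\log|x|)$, and then the construction of Section \ref{sec4}. All of this takes polynomial time.

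Let $y(t)$ and $u(t)$, for $t\le n$, be the coefficients of $z^{t-1}$ in $T$ and $-J$. Assumption \ref{a2} holds, and $n\ell_n(\theta)=1+\Delta_n(\theta)$. If $x$ is accepted, the parts (i) of the two lemmas and of Proposition \ref{loop} give $\ell^*=1/n$. Otherwise the parts (ii) give $\ell^*\ge(1+M^{-16})/n\ge1/n+1/N$.

\paragraph{Membership: the machine.}
We may assume that $N$ is large, replacing it by a multiple if needed. Now put $\eta=N^{-15}$, $M=N^{60}$, $\delta=1/M$ and $\Lambda=N^{21}$. Let $Y=\sum_ty(t)z^t$ and $U=\sum_tu(t)z^t$.

The machine guesses $\lambda\in\{0\}\cup\{\kappa(1-\delta)^i:0\le i\le\delta^{-2}\}$, storing only the exponent. It runs six copies of Lemma \ref{sweep} side by side, for
\[
B_\pm\in\cP(p_b,\eta),\quad C\in\cP(p_c,\eta),\quad D\in\cP(p_d,\eta),\quad F\in\cP(p_f,\eta),\quad S\in\cP\big(2M-n-1,\tfrac1{4M}\big).
\]
Put $B=\lambda(B_+-B_-)$ and $\cE=(D/C)(Y-GU)$. The machine aborts unless its computed values at every $z_j$ satisfy
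\begin{equation}\label{tests}
|D/C|,\ |G|\le\kappa(1-\eta/6),\qquad|\lambda B_\pm/F|\le2\kappa,\qquad|S|\le2 .
\end{equation}
On accepting paths these values, obtained by exponentiating logarithms, have error $O(N\delta)$. The machine also accumulates an approximation $\widehat c$, with error $O(\Lambda^2\delta)$, of
\[
c=\frac1{nM}\sum_{j=1}^M\big|\cE(z_j)-\Lambda z_j^n(S(z_j)-1)\big|^2 .
\]
It uses polynomial time and $O(\log^3N)$ memory.

\paragraph{Every accepting path gives a model.}
The first five polynomials have logarithmic derivatives at most $N^{16}$ on the circle. Between grid points, $D/C$ and $\lambda B_\pm/F$ thus change by $O(N^{17}/M)$. So \eqref{tests} implies $\theta\in\Theta$ and $\|\cE'\|_\infty=O(N^{20})$. By the Cauchy--Schwarz inequality, the coefficients of $\cE$ satisfy
\begin{equation}\label{tail}
\sum_{t\ge t_0}|\cE_t|=O(N^{20}t_0^{-1/2})\qquad(t_0\ge1).
\end{equation}
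For $1\le t\le n$ we have $\cE_t=\varepsilon(t,\theta)$ and $|\cE_t|\le2N^4$. Apply Parseval's identity on the $2M$ points $z_j,\bar z_j$, bounding the terms of degree at least $2M$ by \eqref{tail}. This gives $\sqrt{nc}\ge\sqrt{n\ell_n(\theta)}-O(N^{-10})$. Equality holds up to $O(N^{-10})$ when
\begin{equation}\label{S}
\Lambda z^n(S-1)=\sum_{n<t<2M}\cE_tz^t .
\end{equation}
In particular, $\ell_n(\theta)\le\widehat c+N^{-2}$ on every accepting path.

\paragraph{Some accepting path is nearly optimal.}
Take $\theta\in\Theta$ with $\ell_n(\theta)\le\ell^*+N^{-2}$. If $B=0$, put $\lambda=0$ and $B_\pm=1$. Otherwise let $B^\sharp$ be the real polynomial with $|B^\sharp|=|B|$ on the circle, no zeros in $|z|<1$, and $B^\sharp(0)>0$. Then $B/B^\sharp$ is a Blaschke product vanishing at $0$. So $B_\pm=(B^\sharp\pm B)/B^\sharp(0)$ have no zeros in $|z|<1$. With $\lambda=B^\sharp(0)/2\le\kappa$, we get $B=\lambda(B_+-B_-)$ and $\|\lambda B_\pm/F\|_\infty\le\kappa$.

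Replace $z$ by $(1-\eta)z$ in all five polynomials. They now lie in the required sets. Each $\varepsilon(t,\theta)$ changes by at most $2N^5\eta$, so the loss changes by $O(N^{-6})$. By the Schwarz--Pick lemma and $\kappa\ge2$, the norms of $G$ and $D/C$ are now at most $\kappa(1-\eta/3)$.

Round $\lambda$ down to the grid. Since $|B_\pm/F|\le(2/\eta)^N$, this changes $G$ by at most $N\delta$, even if $\lambda$ is rounded to zero. Define $S$ by \eqref{S}. By \eqref{tail}, $\|S-1\|_1\le1/4$. Hence $S$ has no zeros in $|z|\le1+1/(2M)$ and lies in the required set. Lemma \ref{sweep}(ii) now gives an accepting path with $\widehat c\le\ell^*+2N^{-2}$.

Adding the final test $\widehat c\le\gamma+1/(2N)$ proves membership.

\paragraph{The search problem.}
The question whether a given configuration of this machine has an accepting continuation with $\widehat c$ below a given bound is in $\NSC$. Polynomially many such queries find a path with minimal $\widehat c$. Multiplying out its factors gives a rational $\widehat\theta\in\Theta$ with loss at most $\ell^*+3N^{-2}$. Each query can be answered in time $2^{O(\log^3N)}$ by searching the configuration graph, and in polynomial time if $\NSC\subseteq\mathsf P$. Conversely, solving \textsc{Min-PEM} with $2N$ in place of $N$ and evaluating the loss decides \textsc{Gap-PEM}. \qed

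\subsection*{A.3\quad Proof of Theorem \ref{thm2}}

The last paragraph, with randomized queries repeated to reduce their error, shows that (i) and (ii) are equivalent. Under (i) the success probability can be made $0.9$. Statement (iii) implies (iv) by definition.

\paragraph{(i) implies (iii), and the sample bound.}
Spijker's lemma \cite{Spijker} states that a rational function $R$ of degree $d$ without poles on the unit circle satisfies $\int_{|z|=1}|R'|\,|dz|\le2\pi d\|R\|_\infty$. For $\theta\in\Theta$, the function $R_\theta$ has degree $O(N)$ and norm at most $2N^3$. Its coefficients therefore satisfy $|r_i|=O(N^4/(i+1))$, uniformly in $\theta$.

Write $\ell_n(\theta)=\sum_{i,j<n}r_ir_jc_{ij}$, where $c_{ij}=n^{-1}\sum_{t\le n}e(t-i)e(t-j)$. The mean of $c_{ij}$ is $1-i/n$ for $i=j$ and zero otherwise, and its variance is at most $2/n$. Hence
\[
E\sup_{\theta\in\Theta}|\ell_n(\theta)-1-\Delta(\theta)|=O\big(N^8n^{-1/2}\log^2n\big).
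\]
Take $n=N^{20}$, with $N$ large. With probability at least $0.9$, the supremum is at most $1/(4N)$ and all samples have modulus at most $N^{12}$. Rounding them to multiples of $N^{-100}$ changes the loss by $O(N^{-40})$ uniformly on $\Theta$. A solution of \textsc{Min-PEM} with size parameter $N^{100}$ then has $\Delta(\widehat\theta)\le1/N$, because $\Delta(\theta^o)=0$.

\paragraph{(iv) implies (i).}
Fix an $\NSC$ machine and an input on which it makes $d$ binary guesses. Give the guesses independent uniform weights in $\{1,\dots,2d\}$. The weight of a guess sequence is the total weight of its ones. By the isolation lemma \cite{MVV}, any nonempty set of sequences has a unique lightest element with probability at least $1/2$.

For each $0\le s\le2d^2$ and $i\le d$, form a program that simulates the machine, aborts unless it accepts with weight $s$, and outputs the $i$-th guess. This needs $O(\log d)$ extra memory. Convert it to a loop as in A.2. Simulate $y=Te$ and $u=-Je$, which is possible to the requested precision with exponentially small error in total variation. Run the estimator of (iv) polynomially many times on fresh data, stopping it at its time bound, and take the majority. For each $s$, assemble the $d$ answers into a guess sequence. Accept if the machine accepts one of these sequences.

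An input outside the language is never accepted. Suppose now that the lightest accepting sequence is unique and has weight $s$. For this $s$ and each $i$, the program has runs, all with the same output $o$. The parts (i) of Lemmas \ref{compress}, \ref{lists} and Proposition \ref{loop} show that Assumption \ref{a3} holds. The parts (ii) show that $\Delta(\theta)\le1/N$ implies $oG(1)\ge1/(2m)-m^{-13}\ge1/N$. The experiment thus determines the sign, and with high probability the estimator recovers the whole sequence. A constant number of repetitions proves (i). \qed

\subsection*{A.4\quad Proof of Corollary \ref{cor}}

A program can guess and check an assignment of a 3-SAT formula, including its weight, with $O(\nu)$ memory and $\nu^{O(1)}$ gates. Use the reductions of A.2 and A.3 with $w=\Theta(\nu^{1/3})$. Then $\log^3N=O(\nu)$, which gives the first claim. The second follows from the time bound in Theorem \ref{thm1}. \qed

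\section*{Appendix B: Proofs of auxiliary lemmas}

\subsection*{B.1\quad Proof of Lemma \ref{sweep}}

An \emph{atom} is a number $a$ with $|a|\le1-\eta$ and $\operatorname{Im}a\ge0$ whose real and imaginary parts are multiples of $2^{-3L-4}$. Its factor is $1-az$ if $a$ is real, and $(1-az)(1-\bar az)$ otherwise. Rounding the numbers $a_i$ of $P\in\cP(p,\eta)$ toward zero changes $\log P$ on the circle by at most $\delta/8$. It suffices to treat products of atom factors with accuracy $\delta/2$.

Give each nonzero atom an index $j$ with $|\arg a-\omega_j|\le3\pi/(4M)$. Put a copy of the atom $0$ at every index. List all $K=2^{O(L)}$ atoms with indices $j(1)\le\dots\le j(K)$, and set $j(0)=1$. Let $h_i$ be the logarithm of the $i$-th factor. For multiplicities $m_i\le p$ of total degree at most $p$, consider
\[
f_i=\sum_{r\le i}m_rh_r\ \text{ on }\{z_j:j\ge j(i)\},\qquad
g_i=\sum_{r>i}m_rh_r\ \text{ on }\{z_j:j\le j(i)\}.
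\]

We claim that $O(L^3)$ bits describe each of these functions to accuracy $\delta_1=\delta/(10K)$. For $f_i$, store the value at $z_{j(i)}$ separately. All its atoms have argument at most $\omega_*=\omega_{j(i)}+3\pi/(4M)$. The other samples lie at $\omega_*+s$ with $\pi/(4M)\le s\le\pi-\omega_*$. On the complex disc $|\omega-\omega_*-s|\le s/2$, the arguments of $ae^{\ii\omega}$ and $\bar ae^{\ii\omega}$ stay at distance at least $s/2$ from $2\pi\mathbb Z$. So $f_i(e^{\ii\omega})$ is analytic there and is $O(pL)$.

On the concentric disc of half the radius, $O(L)$ normalized Taylor coefficients of $O(L)$ bits give accuracy $\delta_1$. The choices $s=(\pi-\omega_*)(3/4)^r$ cover all samples with $O(L)$ discs. The argument for $g_i$ is symmetric.

The procedure guesses $m_i$ and descriptions $\tilde f_i,\tilde g_i$ in turn, keeping the latest two pairs and the degree used so far. It prints each factor $m_i$ times. It requires total degree at most $p$ and $\tilde f_0=\tilde g_K=0$. Computing with error $\delta_1$, it checks
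\[
|\tilde f_i-\tilde f_{i-1}-m_ih_i|\le3\delta_1\ \ (j\ge j(i)),\qquad
|\tilde g_{i-1}-\tilde g_i-m_ih_i|\le3\delta_1\ \ (j\le j(i-1)).
\]
At the last atom of index $j$ it prints $b_j=\tilde f_i(z_j)+\tilde g_i(z_j)$. Accurate descriptions pass all checks. On any accepting path, telescoping bounds the error of $b_j$ by $(4K+1)\delta_1\le\delta/2$. \qed

\subsection*{B.2\quad Proof of Lemma \ref{compress}}

We repeatedly move part of the memory into a delay line. A page of memory is emitted at some ports and erased. It is recovered later from the readings, whose values are enforced by \eqref{run}. Each repetition works on a finer scale than the one before.

\paragraph{Step 1: paged programs.}
Let $\beta$ be a constant power of two, fixed below, and let $h\le w/\beta$ divide $w$. A \emph{page} has $h\beta w$ bits. We view it either as $h$ fields of $\beta w$ bits or as $h\beta\le w$ \emph{words} of $w$ bits. The output bit is kept outside the pages.

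A \emph{segment} is a list of at most $w^{O(1)}$ gates that touches at most $20$ pages. An \emph{epoch} consists of two segments followed by $h$ ports, whose emissions fill one page and whose readings fill another. It thus involves at most $42$ pages. A program is \emph{$h$-paged} if it is a sequence of epochs.

\paragraph{Step 2: transmitters and receivers.}
Put
\[
k=1000,\qquad K=k^4,\qquad b=(2K+1)w,\qquad P=8b,\qquad\Gamma=2^{b+2w}.
\]
Let $u_{j,a}=jP-P/2+a$ for $j\in\mathbb Z$ and $0\le a<w$. Consider the $b$ nodes with $|j|\le K$. Let $\pi_a$ be the polynomial of degree $b-1$ that is $1$ at $u_{k,a}$ and $0$ at the other nodes. Define
\[
g_a(u)=\Gamma\pi_a(u)\prod_{r=0}^{3b}\frac{u_{k,a}+r}{u+r}=\sum_{r=0}^{3b}\frac{\chi_{a,r}}{u+r}.
\]
No $u_{j,a}$ is a pole. The nodes are distinct integers, so the denominator in Lagrange's formula for $\pi_a$ has modulus at least $(b-1)!/2^{b-1}\ge(b/6)^{b-1}$. For $|j|>K$ this gives $|\pi_a(u_{j,a'})|\le(96|j|)^b$. Each factor of the product then has modulus at most $2k/|j|$. Since $768k^3\le K$,
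\begin{equation}\label{isi}
g_a(u_{j,a'})=\Gamma\cdot\mathbf 1_{\{j=k,\ a'=a\}}\quad(|j|\le K),\qquad
|g_a(u_{j,a'})|\le\Gamma|j|^{-b}\quad(|j|>K).
\end{equation}

The residues satisfy $|\chi_{a,r}|\le\Gamma|\pi_a(-r)|(kP)^{3b+1}/(r!\,(3b-r)!)=2^{O(w)}$. Because $g_a(u)=O(u^{-2b-2})$ at infinity, their first $2b$ moments vanish. Hence
\[
\sum_r\chi_{a,r}\xi^r=(1-\xi)^b\phi_a(\xi),\qquad \phi_a(\xi)=(1-\xi)^b\psi_a(\xi)=\sum_{r=0}^{2b}\phi_{a,r}\xi^r,
\]
with $\deg\psi_a\le b$. The first $b+1$ coefficients of $(1-\xi)^{-2b}$ are at most $2^{3b}$. So $\|\psi_a\|_1$ and $\|\phi_a\|_1$ are $2^{O(w)}$.

Call the ports $iP,\dots,iP+P-1$ \emph{tick} $i$. To transmit words $m_{i,a}\in[0,2^w)$ in that tick, use the signal
\[
\mu_{iP+P/2-r}=\sum_am_{i,a}\phi_{a,r}\qquad(0\le r\le2b),
\]
with $\mu=0$ at the other ports. Unused words, and words of nonexistent ticks, are zero. Fix $A_0=2^{O(w)}$ with $|\mu_s|+1\le A_0$ for all choices of words. The receivers are the functionals
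\[
\mathsf S_{i,a}(y)=\sum_{r=0}^b(-1)^r\binom br y_{iP+a+r}.
\]
They use only the first $2b$ ports of the tick, which precede the transmission. By construction, $\mathsf S_{i,a'}(\cH\mu)=\sum_{j,a}m_{i-j,a}\,g_a(u_{j,a'})$. So \eqref{isi} gives, for all choices of words,
\begin{equation}\label{decode}
\mathsf S_{i,a}(\cH\mu)=\Gamma\big(m_{i-k,a}+o(1)\big)\qquad(w\to\infty).
\end{equation}

Divide the ports into \emph{blocks} of length $\Lambda=c_1kP$, where $c_1\ge3$ is an integer constant. Two ports are \emph{far} if their blocks are neither equal nor adjacent. We use the identity
\[
\sum_{r=0}^b(-1)^r\binom br\frac1{u+r}=\frac{b!}{u(u+1)\cdots(u+b)}.
\]
It shows that each of the following has modulus at most $2^{O(w)}(b/\Lambda)^b$:
\begin{enumerate}[(F1)]
\item the contribution of the far ports to $\mathsf S_{i,a}(\cH y)$, if all $|y_s|\le2^wA_0$;
\item the contribution of the far ports to $(\cH\mu)_s$, because $(1-\xi)^b$ divides $\phi_a$.
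\end{enumerate}
Fix $c_1$ so that both are at most $1$.

All our programs will have at most $2^{3w}$ ports and emissions of modulus at most $2^wA_0$; this is checked in Step 5. In particular, $\cH$ enlarges the maximum norm by a factor at most $7w$. Readings will be guessed among the integers of modulus at most $4^wA_0$. This range contains every integer within $2^w$ of a possible value of $\cH x$.

The arithmetic below uses $O(w)$-bit numbers, with constants written into the gates. Fix $\beta$ so that each number, and the scratch space of each operation, fits into $\beta w$ bits. None of the constants above depends on $\beta$ or $h$.

\paragraph{Step 3: one compression.}
Take an $h$-paged program with at least $k$ pages, epochs $0,\dots,E-1$, and a known bound on its emissions. Number its ports from $0$, and put $R=\Lambda/h$. We build a new $h$-paged program with blocks $-2,\dots,E$. The old port $t$ corresponds to the new port $Rt$, so old epoch $e$ corresponds to block $e$. Let $\bar x_{Rt}=Rx_t$, with $\bar x=0$ elsewhere. Then
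\begin{equation}\label{scale}
(\cH\bar x)_{Rt}=(\cH x)_t .
\end{equation}
The new program omits $k$ of the old pages. Tick $i$ is responsible for omitted page number $i\bmod k$. The program performs four tasks.

\begin{enumerate}[(a)]
\item \emph{Ports.} At port $s$ it guesses a reading $v'_s$ and emits an integer $x'_s$ within $1$ of $\bar x_s+\mu_s$. It computes $\mu_s$ from one \emph{word page}, which holds the words of the current tick.

\item \emph{Reception.} Let $\bar x^{(e)}$ be the restriction of $\bar x$ to blocks $e-1,e,e+1$. In tick $i$ of block $e$, it accumulates
\begin{equation}\label{acc}
\Gamma^{-1}\mathsf S_{i,a}\big(v'-\cH\bar x^{(e)}\big)\qquad(0\le a<h\beta)
\end{equation}
port by port. Each summand is computed to accuracy $2^{-w}$, and the sums are kept \emph{modulo $2^w$}. Each accumulator thus has $2w$ bits, and together they fill two pages. The nearest integers modulo $2^w$ are written to the word page. They are transmitted again in the same tick, unless (c) replaces them.

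\item \emph{Simulation.} It simulates old epoch $e+2$ during block $e$. In the first $k$ ticks it copies the omitted pages needed by that epoch into a buffer of $42$ pages, as they are received. In the next $k$ ticks it executes the two old segments, with the buffer standing in for the omitted pages. It then copies that epoch's emissions to a page $X_{e+2}$ and its readings to a page $Z_{e+2}$. It aborts if an emission exceeds the known bound or a reading is out of range. In the following $k$ ticks it transmits the buffered pages in place of the corresponding received ones.

\item \emph{Verification.} Let $t$ be an old port of epoch $e$. At each port $s\ne Rt$ of blocks $e-1,e,e+1$, it adds an integer within $1$ of $\mu_s/(Rt-s)$ to the field of $Z_e$ that initially holds $v_t$. At port $Rt$ it subtracts $v'_{Rt}$. At the end of block $e+1$ it aborts unless the field is zero.
\end{enumerate}
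For nonexistent old epochs the emissions are zero, and (c) and (d) are skipped.

During block $e$, only $X_j,Z_j$ with $e-1\le j\le e+2$ are needed, and $\bar x^{(e)}$ is known at the start of the block. Add two accumulator pages, the word page, a scratch page and two port pages. This makes $14$ service pages, besides the buffer. The number of pages therefore drops by $k-56$.

In each new epoch, the first segment is empty or is one old segment. The second segment does all remaining work for that epoch's $h$ ports. It has $w^{O(1)}$ gates and touches the $14$ service pages, at most one buffer page for a transfer, and at most two old port pages. So the new program is again $h$-paged, with the same bounds on segments.

\paragraph{Step 4: correctness of a compression.}
Suppose that $|v'_s-(\cH x')_s|\le2^w$ at all ports. By (F1), the quantity \eqref{acc} differs from $\Gamma^{-1}\mathsf S_{i,a}(\cH\mu)$ by at most
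\[
\Gamma^{-1}\big(2^b(2^w+7w)+1\big)=o(1).
\]
By \eqref{decode}, task (b) then recovers exactly the words transmitted $k$ ticks earlier, and zeros in the first $k$ ticks. This argument uses only the form of $\mu$ and the bound on $\bar x$ that (c) enforces. So in any $\tau$-run with $\tau\le2^w$, task (c) follows a genuine execution of the old program.

By \eqref{scale} and (F2), passing test (d) implies
\begin{equation}\label{tol}
\Big|\big(v'_{Rt}-(\cH x')_{Rt}\big)-\big(v_t-(\cH x)_t\big)\Big|\le3\Lambda+7w+1\le w^2 .
\end{equation}
Hence a new $\tau$-run with $\tau\le2^w$ gives an old $(\tau+w^2)$-run with the same output.

Conversely, take an old $\tau$-run with $\tau+w^2\le2^w$. It prescribes the words to be transmitted, and hence $x'$. Define $v'_{Rt}$ at the old ports so that (d) holds. At every other port let $v'_s$ be the integer nearest to $(\cH x')_s$. By \eqref{tol}, all readings are within $\tau+w^2$ of $\cH x'$. Task (b) therefore returns the prescribed words, and these guesses form a new $(\tau+w^2)$-run with the same output.

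\paragraph{Step 5: iteration.}
We also need to change the page size. An $h$-paged program has $w^{O(1)}$ gates between consecutive ports. To make it $h'$-paged, move port $t$ to position $R't$ for a suitable $R'=w^{O(1)}$, and give each gate and each old port its own epoch. Multiply the old emissions by $R'$. The added ports emit zero and guess their readings. This costs three pages. By \eqref{scale} with $R'$ in place of $R$, it preserves $\tau$-runs in both directions for $\tau\ge1$.

Start with $h=w/\beta$. Make the given program $h$-paged by giving each gate its own epoch, with all emissions and readings zero. It has at most $c_0w+3$ pages of $w^2$ bits. Compress until fewer than $k$ pages remain. Here the ratio $R=R_1=\beta\Lambda/w$ is a \emph{constant}, and at most $c_0w$ compressions are needed. Choose $c_0=1/(2\log_2R_1)$, so that the product of the ratios is at most $2^{w/2}$.

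The memory is now $O(w^2)$. Change to $h=\sqrt w$ and compress $O(\sqrt w)$ times, reaching memory $O(w^{3/2})$. Change to $h=1$ and compress $O(\sqrt w)$ times, reaching memory $O(w)$. These two stages contribute a factor $w^{O(\sqrt w)}$ to the product of the ratios.

So the running product $\Sigma$ of all ratios never exceeds $2^w$. By induction, the emissions are at most $(\Sigma-1)A_0$ and there are at most $2^{3w}$ ports, as Step 2 required. The construction takes time $2^{O(w)}$ and uses at most $w$ compressions. By Step 4, the lemma holds with $\tau=w^3+1$. \qed

\subsection*{B.3\quad Proof of Lemma \ref{lists}}

\paragraph{Labels.}
Number the ports $1,\dots,\nu$. The \emph{label} at time $t$ is the memory content at port $t$, read as an integer. It determines $x_t$ and $v_t$. The label at time $0$ is $0$, and the label at time $\nu+1$ is the output $\pm1$. Let $E_t$ be the set of label pairs at times $t,t+1$ that the intervening gates can realize without aborting. These sets can be computed in time $2^{O(w)}$. Executions correspond to label sequences $\lambda$ with $(\lambda_t,\lambda_{t+1})\in E_t$ for all $t$.

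Number the pairs by distinct integers $[a,b]$. Choose $2^w\le Q\le2^{O(w)}$ bounding $\nu+1$ and the moduli of all labels, pair numbers, emissions and readings. Let $m$ be the least odd integer above $Q^{10}$.

\paragraph{Curves.}
Parametrize the upper half circle $z=e^{\ii\omega}$ by $s=2(\nu+1)\cos\omega$. Fix a piecewise polynomial $C^{30}$ function $0\le\chi\le1$ that equals $1$ on $[-\frac13,\frac13]$ and vanishes outside $(-\frac12,\frac12)$. For $(a,b)\in E_t$ and $t\le s<t+1$, put
\[
\gamma_{ab}(s)=a\,\chi(s-t)+b\,\chi(s-t-1)+\ii\,[a,b]\,\chi(s-t-\tfrac12).
\]
For $s<0$ the only curve is $0$. For $s\ge\nu+1$ the curves are the constants $\pm1$.

An execution $\lambda$ joins such curves into a function $\gamma_\lambda$. Extended by conjugation, it is $C^{30}$ on the circle, with 30th derivative $O(Q^{31})$. Jackson's theorem says that a periodic $C^r$ function has trigonometric approximations of degree less than $m$ with error $O(m^{-r})$ times the norm of its $r$-th derivative. So some $f_\lambda\in\cT_m$ is within $m^{-25}$ of $\gamma_\lambda$.

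\paragraph{The Hilbert transform.}
The function $\Phi(s)=\cos m\omega$ is a polynomial of degree $m$ in $s$, with $|\Phi'|\le m^2$. Since $m$ is odd, its zeros are among the grid points $\zeta_i$. For $1\le t\le\nu$, let $s_t$ be a zero within $O(Q/m)$ of $t$, and let $s'_t$ be an adjacent grid point. Then $|\Phi(s'_t)|=\sin(\pi/m)\ge1/m$. Put
\[
P_\lambda(s)=m^{-3}\Phi(s)\sum_t\frac{x_t}{s-s_t}.
\]
This real polynomial has degree less than $m$, and modulus at most $Q^2/m$ on the circle. Moreover,
\begin{equation}\label{sensor}
P_\lambda(s'_t)=m^{-3}\Phi(s'_t)\Big(\frac{x_t}{s'_t-s_t}+(\cH x)_t+O(Q^2/m)\Big).
\end{equation}

\paragraph{The lists.}
At a grid point $s$, call a value \emph{allowed} if it is the value of a curve plus a real offset from the following set:
\begin{itemize}
\item $\{m^{-3}\Phi'(s_t)x\}$ at $s=s_t$, and $\{0\}$ at the other zeros of $\Phi$;
\item $m^{-3}\Phi(s'_t)\big(x/(s'_t-s_t)+v+[-\tau-\frac13,\tau+\frac13]\big)$ at $s=s'_t$;
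\item $[-\frac14,\frac14]$ elsewhere.
\end{itemize}
Here $x,v$ belong to the label that the curve assigns to time $t$. All offsets lie in $[-\frac14,\frac14]$. Divide the allowed values by $4Q$. Let $S_i$ contain all lattice points within $\sigma$ of the resulting set, and none farther than $2\sigma$ from it. Such lists lie in the unit disc and can be computed in time $m^{O(1)}$.

\paragraph{Proof of (i).}
For a $\tau$-run, \eqref{sensor} shows that $\gamma_\lambda+P_\lambda$ is allowed at every grid point. So $f=(f_\lambda+P_\lambda)/(4Q)$ has $\|f\|_\infty\le1$ and misfit at most $\sigma/\sqrt2+m^{-25}\le\sigma$.

\paragraph{Proof of (ii).}
The grid spacing is $\pi/m^2$, so Bernstein's inequality gives $\|f\|_\infty\le2$. Hence $\tilde f=4Qf$ changes by less than $1/8$ between adjacent grid points. At each grid point choose a curve and an offset whose sum is within $m^{-12}$ of $\tilde f$.

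On $|s-t-\frac12|\le\frac13$, the imaginary part of a curve is its pair number. So the chosen pair is constant there. On $|s-t|\le\frac13$, the real part of a curve is its label at time $t$. So that label is constant there; call it $\lambda_t$. Likewise, the last label is constant on all of $s\ge\nu+\frac23$.

Consecutive intervals of the two kinds share grid points. Therefore $(\lambda_t,\lambda_{t+1})\in E_t$, and $\lambda$ is an execution. Its output $o$ satisfies $o\tilde f(1)\ge\frac12$, so $of(1)\ge1/m$.

At every grid point, the chosen curve has the same real part and offset set as $\gamma_\lambda$. The function $P=\operatorname{Re}(\tilde f-f_\lambda)$ is a polynomial in $s$ of degree less than $m$, and it is within $2m^{-12}$ of these offset sets. In particular, $|P-P_\lambda|\le2m^{-12}$ at all $m$ zeros of $\Phi$. The Lagrange polynomials for these Chebyshev nodes are bounded by $2$, so $|P-P_\lambda|\le4m^{-11}$ on the whole circle.

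Now compare the offset set at $s'_t$ with \eqref{sensor}, and divide by $m^{-3}|\Phi(s'_t)|\ge m^{-4}$. We obtain $|v_t-(\cH x)_t|\le\tau+\frac13+o(1)$. So $\lambda$ is a $(\tau+1)$-run. \qed

\begin{thebibliography}{99}\small
\bibitem{Ljung} L. Ljung. \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{SZP} C. Stamouli, I. Ziemann, and G. J. Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.
\bibitem{Gevers} M. Gevers, A. S. Bazanella, X. Bombois, and L. Mi\v{s}kovi\'c. Identification and the information matrix: how to get just sufficiently rich? \emph{IEEE Trans. Automat. Control}, 54(12), 2009.
\bibitem{Young} P. C. Young. Refined instrumental variable estimation: maximum likelihood optimization of a unified Box--Jenkins model. \emph{Automatica}, 52, 2015.
\bibitem{Zhu} Y. Zhu and H. Hjalmarsson. The Box--Jenkins Steiglitz--McBride algorithm. \emph{Automatica}, 65, 2016.
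\bibitem{Everitt} N. Everitt, M. Galrinho, and H. Hjalmarsson. Open-loop asymptotically efficient model reduction with the Steiglitz--McBride method. \emph{Automatica}, 89, 2018.
\bibitem{Galrinho} M. Galrinho, C. R. Rojas, and H. Hjalmarsson. Parametric identification using weighted null-space fitting. \emph{IEEE Trans. Automat. Control}, 64(7), 2019.
\bibitem{Mu} B. Mu. Sequentially decoupling estimators for Box-Jenkins model estimation. arXiv:2605.01349.
\bibitem{VDM} C. Vermeersch and B. De Moor. Globally optimal least-squares ARMA model identification is an eigenvalue problem. \emph{IEEE Control Systems Letters}, 3(4), 2019.
\bibitem{AMYS} M. Abdalmoaty, J. Miller, M. Yin, and R. S. Smith. Frequency-domain identification of discrete-time systems using sum-of-rational optimization. arXiv:2312.15722.
\bibitem{TP} A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.
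\bibitem{GV} V. Guruswami and A. Vardy. Maximum-likelihood decoding of Reed-Solomon codes is NP-hard. arXiv:cs/0405005.
\bibitem{GGG} V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed-Solomon decoding, and the Prouhet-Tarry-Escott problem. arXiv:1611.03069.
\bibitem{Hinf} Scalar $H_\infty$ rational approximation is NP-hard. Preprint, arXiv:2612.46146.
\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.
\bibitem{AAI} D. Aharonov, I. Arad, and S. Irani. Efficient algorithm for approximating one-dimensional ground states. \emph{Phys. Rev. A}, 82, 2010.
\bibitem{WB} L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
\bibitem{Allender} E. Allender, S. Chen, T. Lou, P. A. Papakonstantinou, and B. Tang. Width-parametrized SAT: time--space tradeoffs. \emph{Theory of Computing}, 10, 2014.
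\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{noETH} A refutation of \#ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699.
\bibitem{Spijker} M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 31, 1991.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\end{thebibliography}

\end{document}
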